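\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Progressive Learning and Sharing\\ for Distributed Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the Progressive Learning and Sharing (PLS) algorithm of Salgia and Zhao, in which $M$ agents solve a $d$-dimensional linear bandit over $T$ steps while exchanging few bits with a server. We give a short, self-contained proof of their main theorem, the $\tilde{\cO}(d\sqrt{MT})$ regret bound, with explicit constants and with a factor $\log(MT)$ reduced to $\sqrt{\log T}$. The proof shows that the regret between two consecutive communication rounds is at most a fixed multiple of the square root of the time between them, and concludes by the Cauchy--Schwarz inequality. It needs no concentration theory for clipped vectors and no estimate of when either stage of the algorithm ends. The same argument gives the stated communication costs after a retuning of the parameters. We also show that the accompanying lower bound on communication requires an additional hypothesis.
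\end{abstract}

\section{Introduction}

A distributed learner that saves bits is usually harder to analyze than a centralized one. Its estimates are clipped and rounded before they are pooled, the clipping depends on earlier estimates, and the schedule depends on the data.

The PLS algorithm of \citet{SZ} has all of these features. It matches the regret order of centralized learning, up to logarithmic factors, with logarithmically many short messages. Must a proof of this fact study the distribution of the clipped estimates? Must it work out the schedule? We show that it need do neither.

\subsection{Main Results}

Our main result is a simpler proof of the regret bound of PLS \citep[Theorem 4.1]{SZ}.\footnote{All statement numbers and all comments on that paper refer to its arXiv version of November 2022.} It applies to the original algorithm with the original parameters, for all $d$, $M$, $T$ and all confidence levels, and it yields a slightly stronger bound (Theorem~\ref{thm:regret}).

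The key idea is to charge regret to elapsed time. We cut the horizon at the communication rounds, so that each exploration period is grouped with the exploitation period \emph{before} it. In a resulting block of $n$ steps, each agent incurs regret $\tilde{\cO}(d\sqrt{n/M})$, apart from start-up and rounding terms. The norm of the unknown reward vector does not appear in this bound, which is valid in both stages of PLS and also for a block cut short by the horizon. There are $\cO(\log T)$ blocks and their lengths sum to at most $T$, so the theorem follows.

This removes most of the steps of the original proof.
\begin{itemize}
\item That proof estimates the last epoch of the first stage, and optimizes the smaller of two regret bounds over the unknown norm. It then estimates the last epoch of the second stage, sums a geometric series, and treats separately the case where the two epochs coincide. The block inequality replaces all of this.
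\item It develops a concentration inequality for truncated sub-Gaussian vectors through a covering of the ball, and applies it inside a conditional induction. We apply concentration only to the raw noise. Clipping is handled by one deterministic inequality, \eqref{eq:server} below.
\item It bounds the regret of the greedy action by maximizing a rational function. We drop a square from an identity.
\end{itemize}

We also address the two companion statements on communication. The upper bounds of \citet[Theorem 4.4]{SZ} follow for a retuned PLS that has the same regret bound. For the original tuning, our uplink bound has an extra square-root-logarithmic factor (Remark~\ref{rem:tuning}). The lower bound \citep[Theorem 5.1]{SZ} does not hold in the stated generality, as we explain in Sec.~\ref{sec:lower}. We do not treat the sparse variant of PLS.

\subsection{Related Work}

The closest work is that of \citet{SZ}. The algorithm is theirs, including the choice of epoch lengths that balances exploration against exploitation and makes our block inequality true. So is the method of counting the bits of a unary message. Their norm estimation routine is reused for federated learning by \citet{CEAL}. We know of no other proof of the regret bound of PLS.

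One related line of work studies a single learner on a curved action set. The alternation of exploration with greedy play, and the fact that the greedy regret is quadratic in the estimation error, appear in \citet{RT}. \citet{ZHC} combine norm estimation with explore-then-commit to obtain minimax expected regret on ellipsoids, and \citet{GBB} give general conditions for optimal regret on spheres. These works have no communication constraint.

A second line limits communication under other models. \citet{Wang} and \citet{Amani} reduce the total communication among many agents, \citet{Mitra} constrain the uplink of a single agent, and \citet{Lau} allow one bit of feedback per batch. Stochastic rounding with variable-length codes is studied for mean estimation by \citet{Suresh}.

Our individual tools are standard. The Gaussian linearization in Lemma~\ref{lem:noise} is a textbook device \citep[Chapter 2]{Wainwright}, summing square roots over episodes is common in regret analysis, and the mixed unary and binary code is due to \citet{Golomb}. Our contribution is the reduction of the analysis of PLS to these tools.

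\section{Problem Formulation}

There are $M$ agents and an unknown vector $\theta^*\in\R^d$ with Euclidean norm $\rho:=\|\theta^*\|\le 1$. At each time $t\le T$, agent $j$ picks $a_t^j$ in the Euclidean unit ball and observes $\ip{\theta^*}{a_t^j}+\eta_t^j$. We call a real random variable $X$ \emph{$v$-sub-Gaussian} if $\E e^{\lambda X}\le e^{\lambda^2v/2}$ for all $\lambda\in\R$. The noise variables $\eta_t^j$ are i.i.d.\ and $\sigma^2$-sub-Gaussian for a known $\sigma>0$. The regret is
\[
R(T)=\sum_{j=1}^M\sum_{t=1}^T\big(\rho-\ip{\theta^*}{a_t^j}\big),
\]
and each of its terms lies in $[0,2\rho]$.

The agents communicate only with a server. We write $C_{\mathrm u}(T)$ for the largest number of bits sent by an agent and $C_{\mathrm d}(T)$ for the number of bits broadcast by the server. Coordinates always refer to a fixed orthonormal basis, and $x_+=\max\{x,0\}$.

\section{Progressive Learning and Sharing}
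\label{sec:pls}

We recall the structure of PLS in Sec.~\ref{sub:structure}, and its quantizers and parameters in Sec.~\ref{sub:details}.

\subsection{The Basic Structure of PLS}
\label{sub:structure}

All parties hold a common estimate $\bar\theta$, initially zero. In the \emph{norm estimation} stage, the agents explore for longer and longer periods, until the pooled estimate passes a threshold test. In the \emph{refinement} stage, every exploration is followed by an update of $\bar\theta$ and a period of greedy play. Algorithm~\ref{alg:pls} merges Algorithms 1--4 of \citet{SZ} into one loop. We call the current value of $k$ the \emph{index}. As in the original, the index $k_0$ at which the test passes is used once in each stage.

\begin{algorithm}[ht]
\caption{PLS (stopped after $T$ time steps)}
\label{alg:pls}
\begin{algorithmic}[1]
\STATE $\bar\theta\leftarrow0$, $k\leftarrow1$; start in the norm estimation stage
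\LOOP
\STATE \emph{Exploration:} each agent $j$ plays each basis vector $s_k$ times and forms the vector $\hat\theta^j$ of sample means
\STATE \emph{Report:} agent $j$ sends $q^j=\textsc{StoQuant}\big(\textsc{Clip}(\hat\theta^j-\bar\theta,R_k+B_k),\alpha_k,R_k+B_k\big)$
\STATE The server forms $\hat\theta=\bar\theta+\frac1M\sum_jq^j$
\IF{in the norm estimation stage}
\STATE \emph{Test:} if $\|\hat\theta\|\ge4\tau_k$, set $k_0\leftarrow k$ and switch to refinement; otherwise $k\leftarrow k+1$
\ELSE
\STATE \emph{Update:} the server broadcasts $\textsc{DetQuant}(\hat\theta-\bar\theta,\beta_k,B_k+\tau_k)$, which is added to $\bar\theta$
\STATE If $k=k_0$, set $\mu_0\leftarrow\|\bar\theta\|$
\STATE \emph{Exploitation:} each agent plays $\bar\theta/\|\bar\theta\|$ (or $0$ if $\bar\theta=0$) for $t_k$ steps; $k\leftarrow k+1$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Detailed Description of PLS}
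\label{sub:details}

\paragraph{Clipping and Quantization:}
$\textsc{Clip}(x,r)$ is the projection of $x$ onto the ball of radius $r$ about the origin. Both quantizers take arguments $(x,\varepsilon,r)$ with $\varepsilon\le r$. They round each coordinate of $x$ to the grid $-r+w\Z$, where
\begin{equation}\label{eq:grid}
w=\frac{2r}{\lceil2r\sqrt d/\varepsilon\rceil}\in\Big[\frac{\varepsilon}{2\sqrt d},\frac{\varepsilon}{\sqrt d}\Big].
\end{equation}
\textsc{StoQuant} rounds up or down without bias, using fresh randomness. \textsc{DetQuant} takes a nearest grid point, and so moves $x$ by at most $\varepsilon/2$. The original description leaves the quantizers undefined outside $[-r,r]$. The server's input can leave this range, so we continue the grid with the same spacing (see also Remark~\ref{rem:range}).

\paragraph{Encoding:}
The grid is either $w\Z$ or $w(\Z+\frac12)$, so a grid point $b$ is determined by its sign and its \emph{rank} $\lfloor|b|/w\rfloor$. It is sent as a three-bit header containing the sign, followed by the rank in unary. The one exception is an update with index $1$. There the last $\lceil\log_2M\rceil$ binary digits of each rank are sent as they are, and only the number formed by the remaining digits is sent in unary. The outcome of a test takes one bit. The encoding is lossless and plays no part in the regret.

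\paragraph{Setting Policy Parameters:}
Fix $\delta,\alpha_0,\beta_0\in(0,1)$, and let
\[
K=\max\{k\ge1:40\sigma^2d\log(8Mk/\delta)(4^k-4)\le T\},\qquad L=\log(8MK/\delta).
\]
Then $L\ge\log8$ and $K\le\log_4(4+T/(40\sigma^2))$. The parameters are
\[
s_k=\lceil40\sigma^2dL\,4^k\rceil,\quad R_k=2^{-k},\quad
\tau_k=\tfrac32R_k\sqrt{\ell/M},\quad t_k=\lceil M(s_k\mu_0/\ell)^2\rceil,\quad\beta_k=\beta_0\tau_k,
\]
together with $B_1=1$ and $B_k=5\tau_k$ for $k\ge2$. Our proofs allow any fixed choice of $B_k\in[5\tau_k,10\tau_k]$ for $k\ge2$. We consider two choices of $\ell$ and $\alpha_k$:
\begin{align*}
\text{original tuning:}&\quad \ell=1, & \alpha_k&=\alpha_0\sigma\sqrt{d/s_k};\\
\text{coarse tuning:}&\quad \ell=\min\{L,M\}, & \alpha_k&=\alpha_0R_k/6.
\end{align*}
The first is exactly that of \citet{SZ}. The second matters only for the communication cost, and a reader interested in the regret may take $\ell=1$ throughout. With $H:=(1+40\sigma^2)L$ we have $s_k\le Hd\,4^k$, and both tunings satisfy
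\begin{equation}\label{eq:param}
\ell\le\min\{H,M\},\qquad s_{k+1}\le4s_k,\qquad
\tau_k^2s_k\le\frac{9\ell Hd}{4M},\qquad
\alpha_k\sqrt{\min\{L,M\}}\le\frac{R_k\sqrt\ell}{6}.
\end{equation}

\section{Performance Analysis}

In this section, we state the regret and communication bounds and the lemmas behind them. Complete proofs are in Appendix~\ref{app:pls}.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:regret}
Run PLS with either tuning. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R(T)\le85Hd\sqrt{(K+1)MT}+M(4ds_1+K+1).
\end{equation}
In particular, for a constant $C$ that depends only on $\sigma$,
\begin{equation}\label{eq:SZ}
R(T)\le Cd\sqrt{MT}\,\log\Big(\frac{8MK}{\delta}\Big)\log\big(9\sqrt{MT}\big)+\cO(\log T).
\end{equation}
\end{theorem}

Inequality \eqref{eq:SZ} for the original tuning is Theorem 4.1 of \citet{SZ}. As in that paper, the last term is asymptotic in $T$ with the other parameters fixed. The proof there places terms of order $Mds_1$ and $Md\log T$ in it, so our additive term is of no larger order. Some dependence on $M$ is unavoidable, since all agents choose their first action without any data.

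The proof has three steps, and only the first involves probability. For a given report, let $\xi^j=\hat\theta^j-\theta^*$ be the sampling noise of agent $j$, and let $\zeta^j$ be the output of its quantizer minus the input. Write $\bar\xi$ and $\bar\zeta$ for their averages over the agents. Let $\cE$ be the event that every report satisfies
\begin{equation}\label{eq:event}
\max_j\|\xi^j\|\le R_k/3\qquad\text{and}\qquad\|\bar\xi+\bar\zeta\|\le\tau_k/3,
\end{equation}
where $k$ is its index. These noise terms are centered whether or not earlier estimates were accurate, so a plain union bound controls them.

\begin{lemma}\label{lem:noise}
There are at most $K+1$ reports, and $\Pr(\cE)\ge1-\delta$.
\end{lemma}

The second step shows that clipping is harmless. When it has a noticeable effect, a test still passes, and an update still halves the error.

\begin{lemma}\label{lem:accuracy}
On $\cE$, the following hold.
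\begin{itemize}
\item[(a)] If a test with index $k$ fails, then $\rho\le\frac92\tau_k$. If it passes, then $\rho\ge3\tau_k$.
\item[(b)] After an update with index $k$, $\|\bar\theta-\theta^*\|\le\min\{\frac92\tau_k,\frac12\rho\}$.
\end{itemize}
\end{lemma}

The third step is the block inequality. A \emph{block} consists of the time steps after a report, up to the next report or the end of the horizon.

\begin{lemma}\label{lem:block}
On $\cE$, consider a block of $n$ steps that is not an exploration with index $1$. The regret of each agent in this block is at most $1+85Hd\sqrt{n/M}$.
\end{lemma}

Theorem~\ref{thm:regret} follows by summing over at most $K+1$ blocks of total length at most $T$.

\subsection{Communication Cost}

\begin{theorem}\label{thm:comm}
Let $T\ge2$. With the coarse tuning, on the event $\cE$ on which \eqref{eq:main} holds,
\[
C_{\mathrm u}(T)=\cO\Big(\frac d{\alpha_0}\log T\Big),\qquad
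C_{\mathrm d}(T)=\cO\Big(\frac d{\beta_0}(\log M+\log T)\Big),
\]
with constants that depend only on $\sigma$. With the original tuning, the same holds with an additional factor $\sqrt L$ in $C_{\mathrm u}(T)$.
\end{theorem}

The uplink bounds hold on every run. So does the downlink bound if the server stops broadcasting when that budget is spent, which changes nothing on $\cE$. For the coarse tuning and fixed $\alpha_0,\beta_0$, the proof shows that on $\cE$ each message fits into one use of a channel of capacity $\cO(d)$. The exception, as in \citet{SZ}, is the update with index $1$, which takes $\cO(1+\log M)$ uses.

\begin{remark}\label{rem:tuning}
\citet[Theorem 4.4]{SZ} state the displayed bounds for the original tuning. Their proof treats $(R_k+B_k)/\alpha_k$ as a constant multiple of $1/\alpha_0$, but with that tuning the ratio is at least $\sqrt{40L}/\alpha_0$. We do not prove their uplink bound for the original tuning. The coarse tuning makes the ratio bounded, and so attains their regret and communication bounds simultaneously.
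\end{remark}

\section{Lower Bound on Communication Cost}
\label{sec:lower}

Theorem 5.1 of \citet{SZ} asserts that regret sublinear in both $M$ and $T$ requires $\Omega(d\log(MT))$ downlink bits and $\Omega(d\log T)$ uplink bits. Theorem~\ref{thm:regret} leaves enough room to show that this cannot hold for all policies and all $M$ and $T$.

\begin{proposition}\label{prop:silent}
There is a policy that satisfies \eqref{eq:SZ} with probability at least $1-\delta$ for all $d$, $M$ and $T$, with the same additive term as in \eqref{eq:main}, and that sends no bits whenever $M\le\log T$.
\end{proposition}

For example, fix $d$ and $\delta$ and let $M=\lfloor\log T\rfloor\to\infty$. The regret is then at most $(MT)^{1/2+o(1)}$ without any communication. The original downlink argument assumes that the actions depend on $\theta^*$ only through the broadcasts, whereas an agent may also use its own rewards. If that assumption is added, the downlink bound follows by counting, in place of Fano's inequality.

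\begin{proposition}\label{prop:count}
Let $d\ge2$ and $0<\epsilon\le1/2$. Suppose that all actions are determined by a broadcast string of at most $b$ bits and a random seed independent of $\theta^*$. If $R(T)\le\epsilon MT$ with probability at least $2/3$ for every unit vector $\theta^*$, then
\[
b\ge\frac{d-1}{2}\log_2\frac1{2\epsilon}-1.
\]
\end{proposition}

For $\epsilon=(MT)^{-c}$ with $c>0$ fixed, this is $\Omega(d\log(MT))$. Both propositions are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

We derived the regret bound of PLS from a union bound on the raw noise, a deterministic accuracy invariant, and one inequality for the regret between consecutive reports. The argument never determines the epoch at which either stage ends. It also recovers the stated communication costs for a coarser tuning. The least communication needed by agents that may act on their own rewards is not settled by these results.

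\newpage
\appendix

\section{Analysis for PLS}
\label{app:pls}

The only result we quote is Hoeffding's lemma \citep{Hoeffding}: a centered random variable with values in an interval of length $w$ is $(w^2/4)$-sub-Gaussian.

\subsection{Proof of Lemma~\ref{lem:noise}}

Since $\frac43L\ge L+\log2\ge\log(8M(K+1)/\delta)$, the maximality of $K$ gives
\[
\sum_{k=1}^{K+1}s_k\ge40\sigma^2d\cdot\tfrac43L\,(4^{K+1}-1)>T.
\]
Thus every report has index at most $K$. Only the index $k_0$ is repeated, so there are at most $K+1$ reports.

Next, let $X\in\R^d$ have $v$-sub-Gaussian coordinates, and let $g$ be an independent standard normal variable. Then
\[
\E e^{X_i^2/(3v)}=\E e^{gX_i\sqrt{2/(3v)}}\le\E e^{g^2/3}=\sqrt3 .
\]
Averaging over $i$ and using convexity gives $\E e^{\|X\|^2/(3vd)}\le\sqrt3$. By Markov's inequality and $L\ge\log8$,
\begin{equation}\label{eq:tail}
\Pr\big(\|X\|>2\sqrt{vdL}\big)\le\sqrt3\,e^{-4L/3}\le e^{-L}.
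\end{equation}

For each of the first $K+1$ explorations, condition on the history up to its start. This fixes its index $k$ and whether it ends in a report. Suppose that it does. The reward noise to come is independent of the history, so \eqref{eq:tail} applies to each $\xi^j$ with $v=\sigma^2/s_k$, and to $\bar\xi$ with $v=\sigma^2/(Ms_k)$. Given the rewards as well, the rounding errors are independent and centered. By \eqref{eq:grid} and Hoeffding's lemma, \eqref{eq:tail} applies to $\bar\zeta$ with $v=\alpha_k^2/(4dM)$. Also, $\|\bar\zeta\|\le\alpha_k$ always. Hence, except with probability $(M+2)e^{-L}$,
\[
\max_j\|\xi^j\|\le\frac{R_k}{\sqrt{10}},\qquad
\|\bar\xi\|\le\frac{R_k}{\sqrt{10M}},\qquad
\|\bar\zeta\|\le\alpha_k\sqrt{\frac{\min\{L,M\}}M}\le\frac{R_k}6\sqrt{\frac\ell M}.
\]
These imply \eqref{eq:event}, because $(\frac13+\frac16)R_k\sqrt{\ell/M}=\tau_k/3$. The total failure probability is at most $(K+1)(M+2)e^{-L}\le6KM\cdot\delta/(8MK)\le\delta$. \qed

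\subsection{Proof of Lemma~\ref{lem:accuracy}}

We use induction over the reports. Consider a report with index $k$, and let $D=\|\bar\theta-\theta^*\|$ just before it. Then
\begin{equation}\label{eq:before}
D\le\rho,\qquad\text{and}\qquad D\le\tfrac92\tau_{k-1}=9\tau_k\ \text{ if }k\ge2.
\end{equation}
Indeed, if no update has occurred, then $D=\rho$, and for $k\ge2$ we apply (a) to the failed test with index $k-1$. Otherwise we apply (b) to the update with index $k-1$.

On $\cE$, the vector $\hat\theta^j-\bar\theta$ has norm at most $D+R_k/3$. Clipping at radius $R_k+B_k$ therefore moves it by at most $(D-B_k-2R_k/3)_+$, and $2R_k/3\ge\tau_k/3$. The error $\hat\theta-\theta^*$ equals $\bar\xi+\bar\zeta$ plus the average of these displacements, so
\begin{equation}\label{eq:server}
\|\hat\theta-\theta^*\|\le\frac{\tau_k}3+\Big(D-B_k-\frac{\tau_k}3\Big)_+=\max\Big\{\frac{\tau_k}3,\;D-B_k\Big\}.
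\end{equation}
An update places the new $\bar\theta$ within $\beta_k/2\le\tau_k/2$ of $\hat\theta$.

Suppose that the maximum in \eqref{eq:server} equals $\tau_k/3$. For a test, (a) follows from the triangle inequality. For an update, the new error is at most $\tau_k\le\tau_{k_0}\le\rho/3$, which gives (b).

Otherwise $D>B_k$. As $D\le1=B_1$, this forces $k\ge2$, and so $\|\hat\theta-\theta^*\|\le D-5\tau_k$. For a test, $\rho=D>5\tau_k$ and $\|\hat\theta\|\ge5\tau_k$, so the test passes and (a) holds. For an update, \eqref{eq:before} shows that the new error is at most
\[
D-\tfrac92\tau_k\le\tfrac12D\le\min\{\tfrac92\tau_k,\tfrac12\rho\},
\]
which is (b). \qed

\begin{remark}\label{rem:range}
\citet{SZ} set $B_k=5\tau_k$, while the proof of their Lemma B.2 uses $B_k\ge5\tau_{k-1}=10\tau_k$. The argument above covers both values. With the larger one, \eqref{eq:before} and \eqref{eq:server} give $\|\hat\theta-\bar\theta\|\le B_k+\tau_k$ on $\cE$, so the continuation of the grid is not used.
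\end{remark}

\subsection{Proof of Lemma~\ref{lem:block}}

Assume $n\ge1$. If the block follows a test, it is an exploration, possibly unfinished, with some index $k\ge2$. Then $n\le ds_k$, and $\rho\le9\tau_k$ because the test with index $k-1$ failed. By \eqref{eq:param}, the regret of an agent is at most
\[
2\rho n\le18\tau_k\sqrt{ds_kn}\le27Hd\sqrt{n/M}.
\]

Now let the block follow an update with index $k$. Lemma~\ref{lem:accuracy} shows that $\rho>0$, and that both $\|\bar\theta\|$ and $\mu_0$ lie in $[\rho/2,3\rho/2]$. The regret $\Delta=\rho-\ip{\theta^*}{\bar\theta}/\|\bar\theta\|$ of one exploitation step satisfies
\[
\|\bar\theta-\theta^*\|^2=(\|\bar\theta\|-\rho)^2+2\|\bar\theta\|\Delta\ge\rho\Delta .
\]
By Lemma~\ref{lem:accuracy}(b), $\Delta\le\min\{81\tau_k^2/(4\rho),1\}$. The block begins with $u=\min\{n,t_k\}$ such steps. The number $u-1$ is at most $n$ and at most $M(s_k\mu_0/\ell)^2$, hence at most their geometric mean. By \eqref{eq:param},
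\[
u\Delta\le1+\frac{81\tau_k^2}{4\rho}\cdot\frac{s_k\mu_0\sqrt{Mn}}{\ell}
\le1+\frac{81}4\cdot\frac32\cdot\frac94\,Hd\sqrt{n/M}\le1+69Hd\sqrt{n/M}.
\]
Any remaining steps belong to the exploration with index $k+1$. If there are such steps, then $n\ge t_k\ge M(s_k\mu_0/\ell)^2$, and their regret is at most
\[
2\rho\,ds_{k+1}\le16d\,s_k\mu_0\le16d\,\ell\sqrt{n/M}\le16Hd\sqrt{n/M}.
\]
Adding the last two displays proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

Work on $\cE$. There are at most two explorations with index $1$, and each costs an agent at most $2ds_1$. All other steps lie in at most $K+1$ blocks covered by Lemma~\ref{lem:block}. Their lengths $n_i$ sum to at most $T$, so the Cauchy--Schwarz inequality gives
\[
R(T)\le4Mds_1+M\sum_i\Big(1+85Hd\sqrt{n_i/M}\Big)\le M(4ds_1+K+1)+85Hd\sqrt{(K+1)MT}.
\]
This is \eqref{eq:main}. Since $K\le\log_4(4+T/(40\sigma^2))$, there is a constant $C_\sigma$, depending only on $\sigma$, with
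\begin{equation}\label{eq:K}
\sqrt{K+1}\le K+1\le C_\sigma\log\big(9\sqrt T\big).
\end{equation}
Together with $H=(1+40\sigma^2)L$ and $s_1=\cO(\log\log T)$, this gives \eqref{eq:SZ}. \qed

\subsection{Proof of Theorem~\ref{thm:comm}}

When $x$ is quantized at resolution $\varepsilon$, its $i$th coordinate receives a rank of at most $1+|x_i|/w$. By \eqref{eq:grid} and $\|x\|_1\le\sqrt d\|x\|$, the ranks sum to at most $d+2d\|x\|/\varepsilon$. A unary message therefore has at most $4d+2d\|x\|/\varepsilon$ bits.

On the uplink, $\|x\|\le R_k+B_k\le16R_k$ and $\varepsilon=\alpha_k$. The ratio $R_k/\alpha_k$ equals $6/\alpha_0$ for the coarse tuning, and is at most $\sqrt H/(\sigma\alpha_0)$ for the original one. A message thus has $\cO(d/\alpha_0)$ or $\cO(d\sqrt L/\alpha_0)$ bits, respectively.

On the downlink, $x=\hat\theta-\bar\theta$ and $\varepsilon=\beta_0\tau_k$. For $k\ge2$, \eqref{eq:before} and \eqref{eq:server} give $\|x\|\le9\tau_k+4\tau_k$ on $\cE$, so the message has at most $30d/\beta_0$ bits. For $k=1$ they give $\|x\|\le1+\tau_1/3\le2\sqrt M\tau_1$. Removing the last $\lceil\log_2M\rceil$ digits divides each rank by at least $M$, so this message has at most $d\lceil\log_2M\rceil+8d/\beta_0$ bits.

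Each report involves one message from each agent and one broadcast, and there are at most $K+1=\cO(\log T)$ reports. \qed

\section{Lower Bounds}
\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:silent}}

If $M>\log T$, run PLS. Otherwise, let each agent run its own one-agent copy of PLS with confidence parameter $\delta/M$, simulating the server locally. No bits are sent. Replacing $(M,\delta)$ by $(1,\delta/M)$ leaves $K$, $L$, $H$ and $s_1$ unchanged. By \eqref{eq:main} and a union bound over the agents, with probability at least $1-\delta$,
\[
R(T)\le85Hd\sqrt{MT}\sqrt{M(K+1)}+M(4ds_1+K+1).
\]
Since $M\le\log T\le2\log(9\sqrt T)$, \eqref{eq:K} gives $\sqrt{M(K+1)}\le\sqrt{2C_\sigma}\log(9\sqrt T)$, and \eqref{eq:SZ} follows. \qed

\subsection{Proof of Proposition~\ref{prop:count}}

Draw $\theta^*$ uniformly from the unit sphere and condition on the seed. The average $\bar a$ of all $MT$ actions takes fewer than $2^{b+1}$ values, and $R(T)=MT(1-\ip{\theta^*}{\bar a})$. The event $R(T)\le\epsilon MT$ therefore places $\theta^*$ in one of fewer than $2^{b+1}$ fixed caps of the form $\{\theta:\ip{\theta}{a}\ge1-\epsilon\}$ with $\|a\|=1$. Such a cap lies over a $(d-1)$-dimensional disc of radius $r\le\sqrt{2\epsilon}\le1$, so its area is
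\[
r^{d-1}\int_{y\in\R^{d-1},\,\|y\|\le1}\big(1-r^2\|y\|^2\big)^{-1/2}\,\mathrm dy .
\]
The integral increases with $r$, and at $r=1$ it is the area of a hemisphere. Each cap thus has probability at most $\frac12(2\epsilon)^{(d-1)/2}$. Averaging over the seed gives $\frac23\le2^b(2\epsilon)^{(d-1)/2}$, which implies the claim. \qed

\end{document}
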